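\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}

\title{List Homomorphism Is Hard Even When Deleting\\ Any Small Fraction of the Arcs Makes It Maltsev}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kinne, Murali and Rafiey study list homomorphisms from a digraph $G$ to a digraph $H$ under the promise that the instance has a Maltsev list polymorphism. We ask how much of the instance this promise has to cover.

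For every $\eps>0$ we give a fixed $H$ for which the problem is NP-hard on bounded-degree instances that become Maltsev after the deletion of \emph{any} $\eps$ fraction of the arcs of $G$. What remains is even a system of linear equations over $\F_2$, up to a relabelling of each list. When $H$ is part of the input, NP-hardness persists with $|V(G)|^{\delta}$ deleted arcs, for each fixed $\delta>0$.

If deleting any $t$ arcs leaves such a linear system, the instance can be solved in time $|H|^{2t}$ times a polynomial. Assuming the Exponential Time Hypothesis, for each $\delta>0$ and all large $t$ the exponent cannot be lowered to $t^{1-\delta}$, however large $G$ is compared with $t$. The hard instances also pass the rectangle and distinguisher tests of Kinne, Murali and Rafiey.
\end{abstract}

\section{Motivation and Background}

\paragraph{CSP Motivation}
Linear equations are preserved by $x-y+z$, the basic example of a Maltsev operation. Bulatov and Dalmau \cite{BD} proved that any constraints preserved by a given Maltsev operation can be solved in polynomial time. Kinne, Murali and Rafiey \cite{KMR} consider a condition on instances instead of constraint languages. Each variable has its own list of values and its own Maltsev operation, and together these operations must preserve the constraints that occur. Their Theorem 2.1 states that such instances can be solved in polynomial time, even if the lists are unbounded and the operations are not supplied.

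The problem with unknown operations is discussed by Chen and Larose \cite{CL}, and Bodirsky and Wei\ss{} \cite{BW} still list it as open. Deli\'c and Syed \cite{DS} have announced a polynomial-time test for the existence of a Maltsev polymorphism. Zhuk \cite{Z} gives an algorithm that does not need the operation and is polynomial for each fixed domain size. Lichter and Pago \cite{LP} show that several affine relaxations fail on Maltsev instances.

These papers concern algorithms for instances that satisfy the Maltsev condition. Our question is whether the condition itself can be relaxed. Suppose that we find a Maltsev list polymorphism whichever $99\%$ of the constraints we inspect. Is the instance then tractable? Our answer does not depend on the correctness of any of the algorithms above.

\paragraph{Graph Theory Motivation}
Without lists, Maltsev digraphs are characterized by a rectangularity condition on walks \cite{CEJN}. With lists, the rectangle property is weaker than the existence of a Maltsev polymorphism \cite{KMR}. It is nevertheless the main tool in the analysis of the algorithm of \cite{KMR}, which recurses on subinstances. Section 7 of that paper proposes a stronger local test, based on \emph{distinguishers}. One might hope that these tests, together with Maltsev polymorphisms of all large subinstances, are enough for tractability.

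The closest earlier work we know is that of Carbonnel, Cooper and Hebrard \cite{CCH}. They study backdoors into classes defined by polymorphisms, and the Helly property that membership in a class is decided by small sublanguages. A backdoor is \emph{some} small set whose removal makes an instance easy, and their lower bounds are for finding it. We require that \emph{every} set of a given size works, and we prove that solving the instance is hard. Hardness under other local promises is known, for example large girth \cite{FV} or robust satisfiability of the positive instances \cite{HJ}.

\section{Our Results}

We write $n=|V(G)|$ and $|H|=|V(H)|$. An instance is \emph{linear} if a separate relabelling of each list turns it into a system of linear equations over $\F_2$. Linear instances have Maltsev list polymorphisms. An instance is \emph{$t$-fragile} if deleting any $t$ or more arcs of $G$ leaves a linear instance. It is \emph{$w$-locally linear} if its pullback to every digraph of treewidth at most $w$ is linear. Section \ref{sec:prelim} gives the formal definitions. ETH stands for the Exponential Time Hypothesis.

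Our first theorem is for a fixed target.

\begin{theorem}\label{thm:fixed}
For all $0<\eps<1$ and $w\ge2$ there is a digraph $H$ such that list homomorphism to $H$ is NP-hard on instances that are $\eps|A(G)|$-fragile, are $w$-locally linear, and have degree bounded in terms of $w$. Assuming ETH, there is no $\delta>0$ for which these instances can be solved in time $2^{O(n^{1-\delta})}$.
\end{theorem}

So under ETH the promise allows little improvement on the $2^{O(n)}$ time of exhaustive search. If $H$ is part of the input, as in \cite{KMR}, hardness holds with far fewer deleted arcs.

\begin{theorem}\label{thm:uniform}
Fix $0<\delta<1$ and $w\ge2$, and let $H$ be part of the input. The following hold even for $w$-locally linear instances whose degree is bounded in terms of $\delta$ and $w$.
\begin{enumerate}
\item[(a)] List homomorphism is NP-hard on $n^{\delta}$-fragile instances.
\item[(b)] Assuming ETH, there is $t_0$ such that for every $t\ge t_0$, every $n_0$ and every function $f$, no algorithm solves all $t$-fragile instances with $n\ge n_0$ in time $f(n)\,|H|^{t^{1-\delta}}$.
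\end{enumerate}
\end{theorem}

In (b), $n_0$ may be arbitrarily large compared with $t$, so the promise covers all but a vanishing part of $G$. The exponent in (b) is nearly optimal.

\begin{proposition}\label{prop:upper}
For every integer $t\ge1$, the $t$-fragile instances can be solved in time $|H|^{2t}(n+|H|)^{O(1)}$.
\end{proposition}

\begin{corollary}\label{cor:threshold}
Assume ETH, let $H$ be part of the input, and let $t(n)$ be a nondecreasing function with positive integer values. The $t(n)$-fragile instances can be solved in polynomial time if and only if $t$ is bounded.
\end{corollary}

The lower bounds remain true if ``linear'' is replaced by ``Maltsev'' in the definitions, since this enlarges the class of instances. By the next proposition, adding the local tests of \cite{KMR} to the promise does not help.

\begin{proposition}\label{prop:tests}
After $(2,3)$-consistency is enforced on a $2$-locally linear instance, all pair lists are rectangular, and pair consistency on the distinguishers empties no distinguisher set. This remains true if we first pass to a subdigraph of $G$ or restrict some lists to singletons.
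\end{proposition}

We count arcs because deleting a vertex of large degree removes many constraints at once. With $H$ in the input and unbounded degree, a short argument gives NP-hardness even when every proper induced subinstance is Maltsev (Example \ref{ex:vertex}).

The construction uses several known tools. These are the multiplication of polynomial encodings from secure computation \cite{BGW,FY}, Cantor's additive Fourier transform \cite{Cantor}, code concatenation, Bene\v s routing \cite{Benes}, and the embeddings of \cite{CCXY}. Our guards are Tseitin parity systems \cite{Tseitin}, and the treewidth argument for them is the usual cops-and-robber one; see \cite{ABD}. Relabelling each domain separately goes back at least to Green and Cohen \cite{GC}. The new step is to encode the \emph{relabelling} with an erasure code, so that any sufficiently large set of missing constraints can absorb all the nonlinearity of the instance.

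\section{Preliminaries and Notation}\label{sec:prelim}

An \emph{instance} is a triple $(G,H,L)$, where $G$ and $H$ are digraphs and $L(x)\subseteq V(H)$ for $x\in V(G)$. A \emph{solution} is a homomorphism $f:G\to H$ with $f(x)\in L(x)$ for all $x$. The \emph{relation} of an arc $xy\in A(G)$ is $A(H)\cap(L(x)\times L(y))$.

\begin{definition}[Maltsev and linear instances]
An instance is \emph{Maltsev} if there are operations $h_x:L(x)^3\to L(x)$ with $h_x(a,b,b)=h_x(b,b,a)=a$, such that $(h_x,h_y)$ preserves the relation of every arc $xy$. It is \emph{linear} if each list can be given the structure of an affine space over $\F_2$ so that the relation of every arc is empty or an affine subspace.
\end{definition}

A linear instance is Maltsev, with $h_x(a,b,c)=a+b+c$. Linearity is preserved by passing to subdigraphs and by restricting lists to singletons.

\begin{definition}[pullback]
The \emph{pullback} of $(G,H,L)$ along a homomorphism $\pi:G'\to G$ is $(G',H,L\circ\pi)$. The instance is \emph{$w$-locally linear} if every such pullback with $G'$ of treewidth at most $w$ is linear.
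\end{definition}

By NP-hardness on a class of instances we mean a polynomial-time reduction all of whose outputs lie in the class. We use ETH in the form given by the sparsification lemma \cite{IPZ}: for some $c>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{cN})$.

\begin{example}\label{ex:vertex}
Take an instance of positive 1-in-3 SAT, which is NP-hard \cite{Schaefer}. We use its familiar embedding into equations over $\mathbb Z_3$; see \cite{LW}. Let $G$ be a tournament on the variables and clauses. The list of a clause consists of the triples in $\mathbb Z_3^3$ with sum $1$. The list of a variable $v$ is $\{0,1\}\cup\{2_x:x\in V(G)\setminus\{v\}\}$. Take the lists to be disjoint, and let $\kappa$ erase subscripts.

On the arc $xy$, allow $(a,b)$ when $a\ne2_y$ and $b\ne2_x$. If the arc joins a variable to a clause containing it, require also that $\kappa(a)$ and $\kappa(b)$ agree on that variable. Every $2_x$ is excluded by some arc, so the solutions are the 1-in-3 assignments.

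Now delete any vertex $u$. Put $h_x(a,b,c)=a$ if $b=c$, and $h_x(a,b,c)=c$ if $a=b$. Otherwise take $\kappa(a)-\kappa(b)+\kappa(c)$, writing $2_u$ for $2$ when $x$ is a variable. In all cases $\kappa(h_x(a,b,c))=\kappa(a)-\kappa(b)+\kappa(c)$. For $y\ne u$, the output is $2_y$ only if some argument is. Hence the instance on $G-u$ is Maltsev.
\end{example}

\begin{definition}[packing]
Let $F$ be a finite field of characteristic $2$. A \emph{$q$-packing} over $F$ is a finite commutative $F$-algebra $R$ with $\F_2$-linear maps $\varphi:\F_2^q\to R$ and $\psi:R\to\F_2^q$ such that $\psi(\varphi(x)\varphi(y))=x*y$, where $*$ is the coordinatewise product.
\end{definition}

Since $x*x=x$, the map $\varphi$ is injective and $2^q\le|R|$. The field $F$ itself is a $1$-packing: let $\varphi$ be the inclusion and choose $\psi$ with $\psi(1)=1$. If $R$ is a $q$-packing, then $R^j$ is a $jq$-packing. We need the next result only for Theorem \ref{thm:uniform}(b).

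\begin{theorem}[Cascudo, Cramer, Xing and Yuan \cite{CCXY}]\label{thm:rmfe}
There is a constant $c$ such that, for infinitely many $q$, some field $\F_{2^r}$ with $r\le cq$ is a $q$-packing.
\end{theorem}

\subsection{From Formulas to Systems to Digraphs}\label{sec:systems}

A \emph{system} consists of nodes and links. A \emph{node} has its own variables, each ranging over a finite $\F_2$-vector space, and a nonempty set of allowed assignments to them. A \emph{link} joins two distinct nodes and requires specified bits of one to equal specified bits of the other.

Suppose that the nodes are partitioned into \emph{classes}, with no link inside a class. We obtain an instance as follows. The vertices of $G$ are the classes. Two classes joined by at least one link are joined by one arc, directed arbitrarily, and this arc \emph{carries} those links. The list of a class is the product of the allowed sets of its nodes. The vertex set of $H$ is the disjoint union of the lists. For $xy\in A(G)$, we put an arc from $a\in L(x)$ to $b\in L(y)$ if the pair satisfies all links carried by $xy$. The instance and the system have the same solutions.

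\begin{remark}[a fixed target]\label{rem:fixed}
If $G$ has degree at most $\Delta$ and every class has at most $B$ bits, we can make $H$ depend only on $\Delta$ and $B$. Colour $G$ greedily with $C=\Delta^2+1$ colours so that vertices at distance at most two differ. The vertices of the new target are the tuples $(i,a,u_1,\dots,u_C)$ with $i\in[C]$, $a\in\{0,1\}^B$ and $u_j\in\{0,1\}^{B^2}$. There is an arc from $(i,a,u)$ to $(j,a',u')$ when $u_j=u'_i$.

Represent $a\in L(x)$ by the tuple in which $i$ is the colour of $x$, and $u_j$ lists the bits of $a$ that are compared with the neighbour of colour $j$. Use the same order at both ends of an arc, and pad with zeros. This only renames the elements of each list.
\end{remark}

\begin{lemma}\label{lem:core}
There is a constant $c_0$ with the following property. Let $\Phi$ be a 3-CNF formula with $N$ clauses, let $k\ge2$ be a power of two, and let $kq\ge c_0N$. In time polynomial in $kq$ we can build a system with $O(k\log k)$ nodes, each with $O(q)$ bits, at most four links and an affine allowed set. It has $k$ distinguished nodes, the $i$-th having variables $x_i,y_i,z_i\in\F_2^q$. The formula $\Phi$ is satisfiable if and only if the system has a solution with $z_i=x_i*y_i$ for all $i$.
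\end{lemma}

\begin{proof}
Write $\Phi$ as a circuit of size $O(N)$ with AND gates, NOT gates and gates that copy one wire to two. Represent each gate, each input, and the requirement that the output is $1$ by a \emph{cell} of three bits, some possibly unused. AND cells have the constraint $z=xy$, and all other cells have affine constraints. Each bit lies on at most one wire. So the wires say that each bit $\beta$ equals the bit $\sigma(\beta)$, for an involution $\sigma$.

Add unconnected cells until there are $kq$ of each kind, and group them into $k$ blocks of AND cells and $k$ blocks of affine cells. Each block is a node with $3q$ bits. The affine blocks keep their constraints. The AND blocks are the distinguished nodes, and their constraints are omitted.

It remains to enforce $\sigma$. Form a bipartite multigraph with an edge from the block of $\beta$ to the block of $\sigma(\beta)$ for every bit $\beta$. It is $3q$-regular, so it splits into $3q$ perfect matchings. The Bene\v s network on $2k$ inputs has $O(k\log k)$ two-by-two switches, and settings that realize any given permutation can be found in polynomial time \cite{Benes}. Make each switch a node with two input words and two output words of $3q$ bits. On position $j$ it acts as in the routing of the $j$-th matching. Link the switches as in the network. Finally, link each block to its input and to its output, ordering its bits according to the matchings.
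\end{proof}

\section{Construction}\label{sec:construction}

\paragraph{An overview}
Consider one equation $z=xy$ in characteristic $2$. Replace it by $e=z+xy$, and enforce $e=0$ at the far end of a long path whose nodes all hold copies of $(x,y,e)$. Suppose that the path is cut. On the near side, use $e'=e+xy$ as a coordinate in place of $e$. The equation becomes $e'=z$, and the whole system is linear.

With $k$ equations, separate paths do not work, because all the cuts may fall on a few of them. We therefore let each path hold linear combinations of the variables of many equations. A cut then absorbs one product of two linear forms, added to the $k$ equations with certain coefficients. This is a tensor of rank one. The total to be absorbed is the diagonal tensor, and we need it to lie in the span of any large set of these rank-one tensors. It must also reach the cuts through nodes that hold only a bounded number of variables.

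\begin{definition}[network]
Let $F$ be a finite field of characteristic $2$. A \emph{$k$-network} over $F$ consists of:
\begin{itemize}
\item a finite set $P$ of \emph{points}, each with three vectors $\lambda_p,\mu_p,\gamma_p\in F^k$;
\item a family of nonempty subsets of $P$, called \emph{lines};
\item \emph{sources} $s_1,\dots,s_k\in P$, where all three vectors of $s_i$ equal the $i$-th unit vector;
\item a nonempty set of \emph{terminals}, which are points other than the sources.
\end{itemize}
Its \emph{size} is the number of points plus the number of lines. It has \emph{width} at most $d$ if each line has at most $d$ points and each point is on at most $d$ lines.

Put $\tau_p=\lambda_p\otimes\mu_p\otimes\gamma_p$. A \emph{dependency} is a vector $\omega\in F^P$ with $\sum_p\omega_p\tau_p=0$. It is \emph{local} if it is a sum of dependencies each supported on a line. A set $T$ of terminals \emph{drains} the network if some local dependency is $1$ on every source and $0$ on every point that is neither a source nor in $T$.
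\end{definition}

\paragraph{Networks over a large field}

\begin{lemma}\label{lem:large}
Let $D\ge8$ be a power of two, let $m\ge1$, and put $k=(D/4)^m$. Let $K$ be a finite field of characteristic $2$, and let $M$ be a power of two with $D^m\le M\le|K|$. In time polynomial in $|K|$ we can build a $k$-network over $K$ of width at most $2D$ and size $O(mM)$, with $M$ terminals, that is drained by any $D^m$ terminals. Each point is on at most three lines and has three equal vectors.
\end{lemma}

\begin{proof}
Choose $U_0\subset U\subseteq K$ with $|U_0|=D/4$ and $|U|=D$. For $y\in K^m$, let $\chi(y)\in K^k$ list the values at $y$ of the Lagrange basis polynomials of the grid $U_0^m$. Thus $\chi$ maps this grid onto the unit vectors. Let $\mathcal P$ be the space of polynomials in $X_0,\dots,X_{m-1}$ of degree less than $D$ in each variable. Every entry of $\chi^{\otimes3}$ lies in $\mathcal P$, since $3(D/4-1)<D$.

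Choose $\F_2$-subspaces $\{0\}=W_0\subset\dots\subset W_m\subseteq S\subseteq K$ with $|W_i|=D^i$ and $|S|=M$. The polynomial $Q_j(X)=\prod_{v\in W_j}(X-v)$ has degree $D^j$, and it is constant on the cosets of $W_i$ whenever $i\le j$.

For $0\le i\le m$, the points of \emph{level $i$} are the $M$ pairs $p=(\mathbf u,C)$ with $\mathbf u\in U^i$ and $C\in S/W_i$. Put
\[
\bar p=(u_0,\dots,u_{i-1},Q_i(C),\dots,Q_{m-1}(C))\in K^m,
\qquad \lambda_p=\mu_p=\gamma_p=\chi(\bar p).
\]
List the cosets of $W_m$ in $S$ as $C_1,C_2,\dots$. The sources are the points $(\mathbf u,C_1)$ with $\mathbf u\in U_0^m$, and the terminals are the points of level $0$. There are two kinds of lines.
\begin{itemize}
\item For $i<m$, $\mathbf u\in U^i$ and $C'\in S/W_{i+1}$, one line consists of the $D$ points $(\mathbf u,C)$ of level $i$ with $C\subset C'$, and the $D$ points $((\mathbf u,u),C')$ of level $i+1$ with $u\in U$.
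\item For $\mathbf u\in U^m$, each pair $\{(\mathbf u,C_j),(\mathbf u,C_{j+1})\}$ is a line.
\end{itemize}
The bounds on size and width follow.

Let $\mathcal E$ be the space of all $\omega\in K^P$ with $\sum_p\omega_pf(\bar p)=0$ for every $f\in\mathcal P$. Its elements are dependencies. Let $\mathcal E_0$ be the span of those elements of $\mathcal E$ that are supported on a line. We show that $\mathcal E=\mathcal E_0$.

On a line of the first kind, the vectors $\bar p$ differ only in coordinate $i$. By interpolation in that coordinate, the indicator vector of a point of level $i$ is congruent modulo $\mathcal E_0$ to a vector supported on level $i+1$. Using also the lines of the second kind, every vector is congruent to one supported on $U^m\times\{C_1\}$. An element of $\mathcal E$ with that support is zero, because polynomials in $\mathcal P$ take arbitrary values on $U^m$. So $\mathcal E=\mathcal E_0$.

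Now let $T$ contain at least $D^m$ terminals. The substitution $X_i\mapsto Q_i(X)$ sends the monomials of $\mathcal P$ to polynomials of distinct degrees, all less than $D^m$. Hence no nonzero $f\in\mathcal P$ vanishes at $\bar v$ for all $v\in T$, and these evaluations span the dual of $\mathcal P$. In particular, they span the sum of the evaluations at the sources. This gives an element of $\mathcal E$ that is $1$ on the sources and otherwise supported on $T$.
\end{proof}

\paragraph{Networks over a fixed field}
We first show that long lines can be replaced by short ones.

\begin{lemma}\label{lem:split}
A network of width at most $d$ and size $Z$ can be transformed in polynomial time, by adding points and replacing the lines, into one of size $O(d^4Z)$ whose lines have at most three points. Each old point is on as many lines as before, and each new point is on at most two. Every draining set still drains.
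\end{lemma}

\begin{proof}
We replace each line $\ell=\{p_1,\dots,p_r\}$ so that the dependencies supported on $\ell$ remain local. If all its tensors are zero, use $r$ lines with one point each. Otherwise choose bases $(u_i)$, $(v_j)$, $(w_l)$ of the spans of the first, second and third vectors of its points, and expand all these vectors in the bases.

Grow a binary tree from each $p\in\ell$. At each step, split the expansion of one vector of a leaf into two parts. Give the leaf two new children, which have these parts in place of that vector, and add the line consisting of the three points. The vector $(1,1,1)$ is a dependency on this line. Continue until there is one leaf for each $(i,j,l)$. Its tensor is $c_{p,ijl}\,u_i\otimes v_j\otimes w_l$ for a scalar $c_{p,ijl}$, possibly zero. Summing the dependencies of the tree shows that the indicator of $p$ is congruent, modulo local dependencies, to the indicator of its set of leaves.

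For each $(i,j,l)$, add points $o_1,\dots,o_{r-1}$ with vectors $(u_i,v_j,w_l)$. For $1\le s\le r$, add a line containing $o_{s-1}$, $o_s$ and the $(i,j,l)$-leaf of $p_s$, where $o_0$ and $o_r$ are omitted.

Let $\omega$ be a dependency on $\ell$. Give the $(i,j,l)$-leaf of $p_s$ the value $\omega_{p_s}$, and give $o_s$ the value $\sum_{s'\le s}\omega_{p_{s'}}c_{p_{s'},ijl}$. For $s=r$ this sum is zero, since the tensors $u_i\otimes v_j\otimes w_l$ are independent. So these values form a dependency on each of the $r$ lines. In the sum of these dependencies, each $o_s$ cancels. Summing over $(i,j,l)$ and using the trees, we see that $\omega$ is local.
\end{proof}

\begin{lemma}\label{lem:small}
For every $0<\eps<1$ there is a finite field $F$ of characteristic $2$ with the following property. For each fixed $\delta>0$, given $N\ge2$, we can build in time polynomial in $N$ a $k$-network over $F$ of width at most $4$ and size $O(N^{1+\delta})$. Here $k$ is a power of two with $N\le k=O(N)$. Every set containing at least an $\eps$ fraction of the terminals drains the network.
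\end{lemma}

\begin{proof}
Put $\eta=\eps/7$ and choose $F$ with $|F|\ge2/\eta$. Choose a power of two $D\ge8$ with $(D/4)^{\delta/2}\ge4$. Let $m$ be least with $k=(D/4)^m\ge N$, and let $M$ be the least power of two with $M\ge2D^m/\eps$. Since $D^m=4^mk\le k^{1+\delta/2}$, we have $M=O(N^{1+\delta/2})$. Let $K$ be the smallest extension of $F$ with $|K|\ge M$, and let $r=O(\log N)$ be its degree. Start with the network of Lemma \ref{lem:large}.

\emph{Passing to $F$.} Take an $F$-basis $\beta_1=1,\beta_2,\dots,\beta_r$ of $K$, with coordinate functionals $\theta_1,\dots,\theta_r$. We apply functionals to vectors and tensors entrywise. Replace each point $p$ by the points $(p,i,j,l)$, for $i,j,l\in[r]$, with vectors $\theta_i(\lambda_p),\theta_j(\lambda_p),\theta_l(\lambda_p)$. Replace each line $\ell$ by $\ell\times[r]^3$. For each old source $s$, the point $(s,1,1,1)$ is a new source. The other points above $s$ have tensor zero, and each gets an additional one-point line.

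We have $\tau_p=\sum_{i,j,l}\beta_i\beta_j\beta_l\,\tau_{(p,i,j,l)}$. For $\omega\in K^P$ put $\widehat\omega_{(p,i,j,l)}=\theta_1(\omega_p\beta_i\beta_j\beta_l)$. Then
\[
\sum_{p,i,j,l}\widehat\omega_{(p,i,j,l)}\tau_{(p,i,j,l)}=\theta_1\Bigl(\sum_p\omega_p\tau_p\Bigr).
\]
So the additive map $\omega\mapsto\widehat\omega$ sends local dependencies to local dependencies. Correcting along the one-point lines, we obtain the following.
\begin{itemize}
\item[$(*)$] For every set $T_0$ of at least $D^m$ old terminals, some local dependency is $1$ on the new sources and otherwise supported on $T_0\times[r]^3$.
\end{itemize}

\emph{New terminals.} Let $E$ be the smallest extension of $F$ with $|E|\ge2r/\eta$. Let $\Theta$ be the family of functionals
\[
K\to F,\qquad y\mapsto\zeta\Bigl(\sum_{i=1}^r\theta_i(y)\xi^{i-1}\Bigr),
\]
indexed by $\xi\in E$ and the $F$-linear maps $\zeta:E\to F$. It has $O(r^2)$ members. A nonzero $y$ is killed by at most a fraction $r/|E|+1/|F|\le\eta$ of them. Fixing one argument at a time, we see that a nonzero trilinear form on the $F$-dual of $K$ vanishes on at most a $3\eta$ fraction of $\Theta^3$. Since $3\eta<\eps/2$, any $\eps/2$ fraction of $\Theta^3$ spans the third tensor power of that dual.

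For each old terminal $v$ and each $(\theta,\theta',\theta'')\in\Theta^3$, add a point with vectors $\theta(\lambda_v),\theta'(\lambda_v),\theta''(\lambda_v)$. These points are the new terminals. For each $v$, add a line consisting of its new terminals and $\{v\}\times[r]^3$.

Let $T$ contain at least an $\eps$ fraction of the new terminals. Let $T_0$ consist of those $v$ that have at least an $\eps/2$ fraction of their new terminals in $T$. By averaging, $|T_0|\ge\eps M/2\ge D^m$. For $v\in T_0$, trilinearity shows that each $\tau_{(v,i,j,l)}$ is a combination of the tensors of the points of $T$ on the new line of $v$. Adding dependencies on these lines to the one in $(*)$ shows that $T$ drains.

The network now has size $M(\log N)^{O(1)}$, its lines have $(\log N)^{O(1)}$ points, and each point is on at most four lines. Apply Lemma \ref{lem:split}.
\end{proof}

\paragraph{The instance}
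Fix $w\ge2$. We are given a $k$-network over $F$ with $M$ terminals, where $k\ge2$ is a power of two. We are also given a $q$-packing $R$ over $F$ and a formula $\Phi$ with at most $kq/c_0$ clauses.

A \emph{port} is a triple $(a,b,e)$ of $R$-valued variables of one node. A \emph{pipe} is a link that equates two ports. A \emph{junction} with $r$ pipes is a node with variables $a,b,e_1,\dots,e_r\in R$, a port $(a,b,e_j)$ for each pipe, and the single constraint $e_1+\dots+e_r=0$.

Start with the system of Lemma \ref{lem:core} and extend it as follows.
\begin{enumerate}
\item Each point $p$ becomes a junction.
\item Each line $\ell$ becomes a node with a port $(a_p,b_p,e_p)$ for each $p\in\ell$, joined by a pipe to the junction $p$. An assignment is allowed if $\sum_{p\in\ell}e_p\gamma_p=0$ in $R^k$, and there are $X,Y\in R^k$ with $a_p=\langle\lambda_p,X\rangle$ and $b_p=\langle\mu_p,Y\rangle$ for all $p\in\ell$.
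\item The $i$-th distinguished node receives a variable $c\in R$ and a port $(a,b,e)$, joined by a pipe to the junction $s_i$. Its constraints are
\[
a=\varphi(x_i),\qquad b=\varphi(y_i),\qquad z_i=\psi(c),\qquad e=c+ab .
\]
\item Call the nodes and links so far \emph{original}. Let $\Lambda$ be the number of original links, and put $\rho=\lceil\Lambda/M\rceil$. Attach a \emph{guard} to each terminal $v$. It consists of a path of pipes $v=v_0,v_1,\dots,v_{4\rho+3}$ through new junctions, and a clique of pipes on $v_{4\rho+3}$ and $w+1$ further new junctions. A guard has $g=4\rho+3+\binom{w+2}{2}$ pipes.
\end{enumerate}

We choose the classes so that every arc carries a guard pipe. The pipes $v_{4j-1}v_{4j}$ with $1\le j\le\rho$ are called \emph{slots}. Assign a different slot to each original link. If the link joins $u$ and $u'$, put one end of its slot in the class of $u$ and the other in the class of $u'$. Distinct original nodes stay in distinct classes, and every remaining node is a class by itself. No link lies inside a class. Let $(G,H,L)$ be the instance given by Section \ref{sec:systems}.

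\section{Proofs and Analysis}

Both theorems follow from the next lemma, applied to different networks.

\begin{lemma}\label{lem:main}
Suppose that the network has width at most $d$ and size $Z$. The instance $(G,H,L)$ can be built in time polynomial in $Z$ and $|R|$, and it has the following properties. The degree of the polynomial and all implied constants depend only on $d$ and $w$.
\begin{enumerate}
\item[(1)] $G$ has bounded degree, and each class has $O(\log|R|)$ bits. Moreover,
\[
M\le n=O(Z+k\log k),\qquad g=O\bigl((Z+k\log k)/M\bigr),\qquad |A(G)|\ge gM/2 .
\]
\item[(2)] The instance has a solution if and only if $\Phi$ is satisfiable.
\item[(3)] If every set of at least $t/g$ terminals drains, the instance is $t$-fragile.
\item[(4)] If the set of all terminals drains, the instance is $w$-locally linear.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) There are $O(Z+k\log k)$ original nodes and links, and $M\le Z$. Each node has boundedly many links, and each class has boundedly many nodes. Guard pipes that are not slots are carried by distinct arcs, so $|A(G)|\ge(g-\rho)M$. The other bounds follow from the construction.

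(2) Take a solution of the system. Add the constraints of all the new junctions of one guard. Every pipe except $v_0v_1$ occurs twice, so $e=0$ on $v_0v_1$. Now multiply the constraint of each point $p$ by $\gamma_p$, and sum over $p$. The pipes to any one line contribute zero, by the constraint of that line. What remains is the vector whose $i$-th entry is the value of $e$ at the $i$-th distinguished node. So all these values are zero, and $z_i=\psi(\varphi(x_i)\varphi(y_i))=x_i*y_i$. By Lemma \ref{lem:core}, $\Phi$ is satisfiable.

Conversely, take a solution as in Lemma \ref{lem:core}, and put $X_i=\varphi(x_i)$ and $Y_i=\varphi(y_i)$. Set $a=\langle\lambda_p,X\rangle$ and $b=\langle\mu_p,Y\rangle$ at each point $p$, on its pipes, and throughout its guard if it has one. Set every $e$ to zero, and set $c=X_iY_i$ at the $i$-th distinguished node. All constraints hold.

For (3) and (4) we need changes of coordinates. A \emph{weighting} of a node assigns an element of $F$ to each of its ports. It is \emph{good} in the following cases: at a junction, if the weights sum to zero; at a line, if they form a dependency; at a distinguished node, if the weight is $1$. Nodes without ports are always good. The sum of the weights at a junction is its \emph{excess}. A pipe is \emph{balanced} if its two ports have the same weight. We use two claims, which are proved at the end.

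\begin{claim}\label{cl:linear}
Let $\pi:G'\to G$ be a homomorphism. Suppose that for each $y\in V(G')$ we choose good weightings of the nodes in the class $\pi(y)$. Suppose also that for each arc $yy'$, the choices at $y$ and $y'$ balance every pipe carried by $\pi(y)\pi(y')$. Then the pullback along $\pi$ is linear.
\end{claim}

\begin{claim}\label{cl:drain}
If $T$ drains, there is a weighting of all nodes in which every pipe is balanced and every node is good, except possibly the junctions of the terminals in $T$.
\end{claim}

An excess can be moved along a path of junctions, by adding it to both ports of every pipe on the path. The pipes stay balanced. Since the characteristic is $2$, the excess at the start becomes zero and the excesses at inner junctions do not change.

(3) Delete at least $t$ arcs, and call a pipe \emph{broken} if its arc was deleted. Every arc carries a guard pipe, and a guard has $g$ pipes. So the set $T$ of terminals whose guard contains a broken pipe has size at least $t/g$, and it drains. Take the weighting of Claim \ref{cl:drain}. For each $v\in T$, move the excess through the guard of $v$ to one end of a broken pipe. Then add it to the port of that pipe at this end only. Now all nodes are good, and only broken pipes are unbalanced. Apply Claim \ref{cl:linear} to the inclusion of the remaining digraph in $G$.

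(4) Apply Claim \ref{cl:drain} to the set of all terminals. Move the excess of each terminal to a junction in the clique of its guard, and call this junction the \emph{sink} of the guard. All pipes are balanced, and all nodes other than sinks are good. A sink $u$ can be moved to any other junction $u'$ of its clique along the pipe $uu'$. This changes the weightings of $u$ and $u'$ only, and each of these nodes is a class by itself.

Let $\pi:G'\to G$ be a homomorphism. Take a tree decomposition of $G'$ with bags of size at most $w+1$, rooted at an empty bag. We assign to each bag $B$ a weighting as above with no sink in $\pi(B)$. To pass from $B$ to a child $B'$, move each sink $u\in\pi(B')$ to some $u'\notin\pi(B')$ in its clique. This is possible because the clique has $w+2$ junctions. Since $u\notin\pi(B)$ and $u'\notin\pi(B')$, nothing changes on $\pi(B\cap B')$.

The bags containing a vertex $y$ form a subtree, so they all give the same good weightings on $\pi(y)$. Both ends of any arc lie in one bag, so the hypothesis of Claim \ref{cl:linear} holds.

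\medskip\noindent\textbf{Proof of Claim \ref{cl:linear}.}
At a port $(a,b,e)$ of weight $\omega$, replace the coordinate $e$ by $e'=e+\omega ab$. This is a bijection on the assignments to a node. We check that a good weighting makes the allowed set affine over $\F_2$.

At a junction, $\sum_je'_j=\sum_je_j$. At a distinguished node, the constraint $e=c+ab$ becomes $e'=c$. At a line, the condition on the $a_p$ and $b_p$ is linear, and whenever it holds,
\[
\sum_p\omega_pa_pb_p\gamma_p=\sum_{i,j}X_iY_j\sum_p\omega_p\lambda_{p,i}\,\mu_{p,j}\,\gamma_p=0 .
\]
So the other condition becomes $\sum_pe'_p\gamma_p=0$. The remaining nodes were already affine.

A balanced pipe is still an equality in the new coordinates. Links that are not pipes involve only unchanged coordinates. Hence all lists of the pullback are affine, and all its relations are affine or empty.

\medskip\noindent\textbf{Proof of Claim \ref{cl:drain}.}
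Let $\omega=\sum_\ell\omega^\ell$ witness that $T$ drains, where $\omega^\ell$ is a dependency supported on $\ell$. Give the pipe between $\ell$ and $p$ the weight $\omega^\ell_p$ at both ends. Give the pipes at distinguished nodes weight $1$, and all guard pipes weight $0$. Lines, distinguished nodes and the new junctions of guards are then good. The excess is $1+1=0$ at a source. At any other point $p$ it is $\omega_p$, which is zero outside $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $\Phi$ have $N$ clauses, and fix $0<\delta<1$. Apply Lemma \ref{lem:small} with $\eps/2$ in place of $\eps$ and $c_0N$ in place of $N$. Build the instance with $R=F$ and $q=1$. For $t=\eps|A(G)|$ we have $t/g\ge\eps M/2$. By Lemma \ref{lem:main}, the instance is $t$-fragile and $w$-locally linear, and it has a solution exactly when $\Phi$ is satisfiable.

The width is at most $4$, and $F$ depends only on $\eps$. So the degree bound depends only on $w$, and Remark \ref{rem:fixed} gives a target $H$ that depends only on $\eps$ and $w$. Finally, $n=O(N^{1+\delta})$. An algorithm with running time $2^{O(n^{1-\delta})}$ would decide $\Phi$ in time $2^{O(N^{1-\delta^2})}$, contrary to ETH.
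\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
We use the network of Lemma \ref{lem:large}. It has $Z+k\log k=O(mM)$, so $g\le c_1m$, where $c_1$ depends only on $D$ and $w$. By Lemma \ref{lem:main}, the instance is $w$-locally linear and $c_1mD^m$-fragile. This bound does not depend on $M$.

(a) Take $D=8$, and let $m$ be least with $k=2^m\ge c_0N$. Let $M$ be the least power of two with $M\ge(c_1m8^m)^{1/\delta}$. Take $R=K=\F_M$ and $q=1$. All parameters are polynomial in $N$, and $c_1m8^m\le M^\delta\le n^\delta$.

(b) Choose $D$ with $(D/4)^{\delta/4}\ge4$, so that $D^m\le k^{1+\delta/4}$. Given a large $t$, let $m$ be largest with $c_1mD^m\le t$. Then $t<c_1(m+1)D^{m+1}=O(k^{1+\delta/2})$. Hence $k\ge t^{1-\delta/2}$ once $t$ is large in terms of $\delta$ and $w$.

Given $n_0$, fix a power of two $M\ge\max(n_0,D^m)$. By Theorem \ref{thm:rmfe}, fix a field $K$ with $|K|\ge M$ that is a $q_0$-packing, where $\log_2|K|\le cq_0$. None of these choices depends on the formula. For a formula with $N$ clauses, put $j=\lceil c_0N/(kq_0)\rceil$ and use the $jq_0$-packing $R=K^j$ over $K$.

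The instance is $t$-fragile. It has $n\ge n_0$, and $n$ is bounded independently of $N$. Also $\log_2|R|\le cc_0N/k+\log_2|K|$. So both $|H|$ and the construction time are $O(2^{c_2N/k})$, where $c_2$ depends only on $\delta$ and $w$. The assumed algorithm would decide the formula in time
\[
O\bigl(2^{c_2Nt^{1-\delta}/k}\bigr)=O\bigl(2^{c_2Nt^{-\delta/2}}\bigr).
\]
This contradicts ETH for all $t$ above a threshold $t_0$ that does not depend on $n_0$ or $f$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
If $G$ has fewer than $t$ arcs, use exhaustive search on their ends. Otherwise choose any $t$ arcs, and try all of the at most $|H|^{2t}$ assignments to their ends that satisfy them. For each assignment, delete the $t$ arcs and restrict the lists of their ends to the chosen values. The result is linear.

A linear instance is solved by the affine relaxation modulo $2$ (compare \cite{BG,BW}), without knowing the relabelling. Introduce unknowns over $\F_2$: one unknown $\xi_{x,a}$ for each $a\in L(x)$, and one unknown $\xi_{xy,ab}$ for each pair $(a,b)$ in the relation of $xy$. Require
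\[
\sum_a\xi_{x,a}=1,\qquad \sum_b\xi_{xy,ab}=\xi_{x,a},\qquad \sum_a\xi_{xy,ab}=\xi_{y,b}.
\]
A solution of the instance gives a solution of these equations. Conversely, given $\xi$, put $f(x)=\sum_a\xi_{x,a}\,a$ in the affine structure of $L(x)$. Then $(f(x),f(y))$ is the sum of an odd number of pairs in the relation of $xy$, so it belongs to that relation.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
If $t(n)$ is bounded, use Proposition \ref{prop:upper}. Suppose that it is unbounded and that some algorithm runs in time $O((n+|H|)^c)$. Apply Theorem \ref{thm:uniform}(b) with $\delta=1/2$, a constant $t\ge\max(t_0,c^2)$, and an $n_0$ with $t(n_0)\ge t$. This gives a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tests}]
Passing to a subdigraph and restricting lists to singletons both preserve $2$-local linearity. So it is enough to prove the first sentence.

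The pair lists are obtained by repeatedly replacing $L(x,y)$ with $L(x,y)\cap(L(x,z)\circ L(z,y))$. At every stage, $L(x,y)$ is the set of pairs $(f(x'),f(y'))$, where $f$ ranges over the solutions of some pullback and $x',y'$ lie above $x,y$. This pullback can be chosen to have a tree decomposition of width at most $2$ with $x',y'$ in one bag. Indeed, this holds initially, and each step glues three such pullbacks along the sides of a triangle. We call this pullback the \emph{gadget} of $L(x,y)$.

Gadgets are Maltsev. Applying the polymorphism to three solutions shows that $(a,c),(b,c),(b,d)\in L(x,y)$ implies $(a,d)\in L(x,y)$. This is rectangularity.

The distinguisher test is arc consistency for the following problem. One must choose a value $h_x(a,b,c)$ for each $x$ and $a,b,c\in L(x)$, subject to the Maltsev identities. Whenever $(a,a'),(b,b'),(c,c')\in L(x,y)$, the pair $(h_x(a,b,c),h_y(a',b',c'))$ must lie in $L(x,y)$. The conditions that define the initial distinguisher sets in \cite{KMR} are the cases $a'=b'$ and $b'=c'$ of this constraint.

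Suppose that arc consistency empties a set. Unwinding the deletions gives a finite tree of these constraints that has no solution, where different vertices of the tree may be copies of one variable. Replace each edge of the tree by the gadget of its pair list. The result is a pullback of treewidth at most $2$, so it has a Maltsev list polymorphism. Evaluate this polymorphism at each vertex of the tree, on the triple $(a,b,c)$ of that vertex. The values satisfy all constraints of the tree, a contradiction.
\end{proof}

\section{A Conjecture on Fixed Targets}

In Theorem \ref{thm:fixed}, the target grows as $\eps$ decreases. For our networks, the growth of the field cannot be avoided. Let $k\ge2$. The tensor $\sum_i\tau_{s_i}$ has rank $k$, so it is not a multiple of any $\tau_v$. A uniformly random linear functional that takes the value $1$ on it therefore vanishes on each $\tau_v$ with probability at least $1/|F|$. Some such functional vanishes on at least a $1/|F|$ fraction of the terminals, and that set of terminals does not drain.

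\begin{conjecture}
For every digraph $H$ there is $\eps>0$ such that list homomorphism to $H$ can be solved in polynomial time on the instances that become Maltsev after the deletion of any $\eps$ fraction of the arcs.
\end{conjecture}

\begin{remark}
The averaging argument above applies only to networks, and we have no proof of the conjecture. If it holds and $\mathrm P\ne\mathrm{NP}$, then the dependence of $H$ on $\eps$ in Theorem \ref{thm:fixed} is necessary.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ABD} A. Atserias, A. Bulatov and A. Dawar. Affine systems of equations and counting infinitary logic. \emph{Theoret. Comput. Sci.} 410, 2009.
\bibitem{Benes} V. E. Bene\v s. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{BGW} M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC 1988.
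\bibitem{BW} M. Bodirsky and A. Wei\ss. The complexity of finding coset-generating polymorphisms and the promise metaproblem. arXiv:2602.00778, 2026.
\bibitem{BG} J. Brakensiek and V. Guruswami. An algorithmic blend of LPs and ring equations for promise CSPs. SODA 2019.
\bibitem{BD} A. Bulatov and V. Dalmau. A simple algorithm for Mal'tsev constraints. \emph{SIAM J. Comput.} 36, 2006.
\bibitem{Cantor} D. G. Cantor. On arithmetical algorithms over finite fields. \emph{J. Combin. Theory Ser. A} 50, 1989.
\bibitem{CCH} C. Carbonnel, M. C. Cooper and E. Hebrard. On backdoors to tractable constraint languages. CP 2014; arXiv:1404.3675.
\bibitem{CEJN} C. Carvalho, L. Egri, M. Jackson and T. Niven. On Maltsev digraphs. \emph{Electron. J. Combin.} 22, 2015.
\bibitem{CCXY} I. Cascudo, R. Cramer, C. Xing and C. Yuan. Amortized complexity of information-theoretically secure MPC revisited. CRYPTO 2018.
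\bibitem{CL} H. Chen and B. Larose. Asking the metaquestions in constraint tractability. \emph{ACM Trans. Comput. Theory} 9, 2017.
\bibitem{DS} D. Deli\'c and A. Syed. Complexity of deciding existence of Maltsev polymorphisms of finite relational structures. arXiv:2611.14379, 2026.
\bibitem{FV} T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. \emph{SIAM J. Comput.} 28, 1998.
\bibitem{FY} M. Franklin and M. Yung. Communication complexity of secure computation. STOC 1992.
\bibitem{GC} M. J. Green and D. A. Cohen. Domain permutation reduction for constraint satisfaction problems. \emph{Artificial Intelligence} 172, 2008.
\bibitem{HJ} L. Ham and M. Jackson. All or nothing: toward a promise problem dichotomy for constraint problems. arXiv:1611.00886, 2016.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
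\bibitem{KMR} J. Kinne, A. Murali and A. Rafiey. Digraphs homomorphism problems with Maltsev conditions. arXiv:2008.09921, 2020.
\bibitem{LW} V. Lagerkvist and M. Wahlstr\"om. Kernelization of constraint satisfaction problems: a study through universal algebra. CP 2017.
\bibitem{LP} M. Lichter and B. Pago. Limitations of affine integer relaxations for solving constraint satisfaction problems. arXiv:2407.09097, 2024.
\bibitem{Schaefer} T. J. Schaefer. The complexity of satisfiability problems. STOC 1978.
\bibitem{Tseitin} G. S. Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.
\bibitem{Z} D. Zhuk. Universal algorithms for the constraint satisfaction problem. arXiv:2612.39321, 2026.
\end{thebibliography}

\end{document}
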